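\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Parallel and sequential hybrid methods with minimal memory for closed
asymptotically quasi $\phi$-nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hybrid methods with minimal memory}
\institute{}
\maketitle

\begin{abstract}
We give hybrid methods that converge strongly to the generalized projection of
the starting point onto the common fixed point set of countably many closed
asymptotically quasi $\phi$-nonexpansive mappings. Lipschitz continuity,
asymptotic regularity, demiclosedness and boundedness of the fixed point set are
not assumed. The space need only be reflexive, smooth and locally uniformly
convex. The number of stored half-spaces may grow arbitrarily slowly, and in
uniformly convex spaces each projection involves just two half-spaces. We also
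prove that no deterministic hybrid method with a bounded number of stored
half-spaces works for all Lipschitz quasi-nonexpansive mappings of $\ell^2$, and
that local uniform convexity is necessary for our convergence theorem.
\end{abstract}

\section{Introduction}\label{intro}
Consider a self-mapping $T$ of a nonempty closed convex set $C$ in a smooth
Banach space $E$ with duality mapping $J$, and write
$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. One calls $T$ asymptotically
quasi $\phi$-nonexpansive if its fixed point set $F(T)$ is nonempty and, for some
numbers $k_m\ge1$ tending to $1$,
\[
\phi(p,T^mx)\le k_m\phi(p,x),\qquad p\in F(T),\ x\in C,\ m\ge1 .
\]
If $k_m\equiv1$, then $T$ is quasi $\phi$-nonexpansive, or quasi-nonexpansive
when $E$ is a Hilbert space.

The hybrid, or CQ, method goes back to Haugazeau \cite{H1968}; see also
\cite{BC2001,NT2003}. Its Banach space form, due to Matsushita and Takahashi
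\cite{MT2005}, reads
\begin{equation}\label{CQ}
\begin{aligned}
&y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JTx_n),\\
&C_n=\{v\in C:\phi(v,y_n)\le\phi(v,x_n)\},\\
&Q_n=\{v\in C:\langle v-x_n,Jx_n-Jx_0\rangle\ge0\},\\
&x_{n+1}=\Pi_{C_n\cap Q_n}x_0 ,
\end{aligned}
\end{equation}
where $\Pi$ is the generalized projection. Each step uses two half-spaces, but
the convergence proof needs demiclosedness: $u_n\rightharpoonup p$ and
$u_n-Tu_n\to0$ must imply $Tp=p$. This hypothesis is still present in recent
work on parallel and Haugazeau-type methods \cite{AI2024,M2026}. It can be
avoided by accumulating constraints, as in the monotone hybrid method of Su,
Wang and Shang \cite{SWS2008} or the shrinking projection method of Takahashi,
Takeuchi and Kubota \cite{TTK2008}; see Bauschke, Chen and Wang \cite{BCW2014}.
The $n$-th projection then involves about $n$ half-spaces.

In 2015, Anh and Hieu \cite[Theorem 1]{AH2015} joined the shrinking construction
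to the farthest point rule of Anh and Chung \cite{AC2014}. For asymptotically
quasi $\phi$-nonexpansive mappings $T_1,\dots,T_N$ with common fixed point set
$F\ne\emptyset$, they put $C_0=C$ and
\begin{equation}\label{AH}
\begin{aligned}
&y_n^i=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_i^nx_n),\quad i=1,\dots,N,\\
&\bar y_n=\text{a point among the $y_n^i$ farthest from $x_n$},\\
&C_{n+1}=\{v\in C_n:\phi(v,\bar y_n)\le\phi(v,x_n)+(k_n-1)(\omega+\|x_n\|)^2\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{aligned}
\end{equation}
They proved that $x_n\to\Pi_Fx_0$ if $\alpha_n\to0$, the space is uniformly
convex and uniformly smooth, each $T_i$ is uniformly Lipschitz, and $F$ lies in
the ball of known radius $\omega$ about the origin.

Related theorems treat countable families, the wider ``total'' and
``intermediate sense'' classes \cite{D2013,MWC2013,QW2012,SKKC2013}, and Bregman
distances \cite{T2014}. Kimura and Takahashi \cite{KT2009} and, for asymptotic
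classes, Hao \cite{H2013} work in reflexive, smooth, strictly convex spaces such
that both $E$ and $E^*$ have the Kadec--Klee property. The theorems for these
asymptotic classes that we know of assume uniform Lipschitz continuity or
asymptotic regularity, and they accumulate constraints at every step.

Our purpose is to remove these restrictions and to determine how many
half-spaces have to be remembered in the absence of demiclosedness. The results
are the following.
\begin{itemize}
\item[(a)] The point $\Pi_Fx_0$ can be approximated strongly for any countable
family of closed asymptotically quasi $\phi$-nonexpansive mappings with
$F\neq\emptyset$, bounded or not, in any reflexive, smooth, locally uniformly
convex space. The number of stored half-spaces may tend to infinity as slowly as
one wishes (Theorem \ref{th1}).
\item[(b)] In smooth uniformly convex spaces, two half-spaces per projection
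suffice (Theorem \ref{th2}).
\item[(c)] Bounded storage does not suffice, however the stored half-spaces are
selected or aggregated (Theorem \ref{th3}). In particular, (\ref{CQ}) can diverge
for a Lipschitz quasi-nonexpansive mapping.
\item[(d)] Among reflexive, smooth, strictly convex spaces, Theorem \ref{th1}
holds exactly in the locally uniformly convex ones (Theorem \ref{th4}).
\end{itemize}
Section \ref{prelim} contains the notation and the auxiliary lemmas. Section
\ref{main} treats the parallel methods, their sequential form and the sharpness
results. It closes with an example in which (\ref{AH}) converges to a point that
is not fixed, so that uniform Lipschitz continuity cannot be removed without
changing the algorithm.

\section{Preliminaries}\label{prelim}
From now on $E$ is a real, reflexive, smooth and strictly convex Banach space,
$C\subset E$ is nonempty, closed and convex, and $x_0\in C$ is fixed. The
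normalized duality mapping $J:E\to E^*$ is then a bijection, and
\begin{equation}\label{phi}
(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2 .
\end{equation}
For fixed $x,y$, the function $v\mapsto\phi(v,y)-\phi(v,x)$ is affine with
Lipschitz constant $2\|Jx-Jy\|$. We write $B(x,r)$ for an open ball and
$t_+=\max\{t,0\}$.

\begin{definition}
The space $E$ is \emph{locally uniformly convex} if $u_n\to u$ whenever $u,u_n$
are unit vectors with $\|u+u_n\|\to2$. It has the \emph{Kadec--Klee property} if
$u_n\rightharpoonup u$ and $\|u_n\|\to\|u\|$ imply $u_n\to u$.
\end{definition}
Uniform convexity implies local uniform convexity, which implies the Kadec--Klee
property. The spaces of \cite{H2013,KT2009} are also locally uniformly convex.
To see this, suppose that $E$ and $E^*$ have the Kadec--Klee property, take unit
vectors with $\|u+u_n\|\to2$, and let $g_n$ be unit functionals norming $u+u_n$.
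Then $\langle u,g_n\rangle\to1$ and $\langle u_n,g_n\rangle\to1$. Smoothness gives
$g_n\rightharpoonup Ju$, hence $g_n\to Ju$ and $\langle u_n,Ju\rangle\to1$. Strict
convexity gives $u_n\rightharpoonup u$, hence $u_n\to u$.

Put
\[
f(v)=\phi(v,x_0),\quad q_z(v)=2\langle z-v,Jz-Jx_0\rangle,\quad
Q(z)=\{v\in E:q_z(v)\le0\}.
\]
Note that $Q(x_0)=E$. Expanding the definitions gives
$f(v)=f(z)+\phi(v,z)-q_z(v)$, so
\begin{equation}\label{three}
f(v)\ge f(z)+\phi(v,z)\qquad\text{for } v\in Q(z).
\end{equation}

\begin{lemma}[\cite{A1996}]\label{lem1}
On every nonempty closed convex set $D\subset E$ the function $f$ has a unique
minimizer $\Pi_Dx_0$, and $D\subset Q(\Pi_Dx_0)$.
\end{lemma}

\begin{lemma}[\cite{KT2002}]\label{lem2}
Suppose that $E$ is smooth and uniformly convex. If $\{u_n\}$, $\{v_n\}$ are
bounded and $\phi(u_n,v_n)\to0$, then $\|u_n-v_n\|\to0$.
\end{lemma}

\begin{lemma}[Bishop--Phelps--Bollob\'as \cite{B1970}]\label{lemBPB}
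If $w_n\in E$ and $g_n\in E^*$ have norm one and $\langle w_n,g_n\rangle\to1$, then
there are $v_n\in E$ and $g_n'\in E^*$ of norm one with
$\langle v_n,g_n'\rangle=1$, $\|v_n-w_n\|\to0$ and $\|g_n'-g_n\|\to0$.
\end{lemma}

\begin{lemma}\label{lem3}
Suppose that $E$ is locally uniformly convex. If $u_n\to p$ and
$\phi(u_n,y_n)\to0$, then $y_n\to p$.
\end{lemma}
\begin{proof}
By (\ref{phi}), $\|y_n\|\to\|p\|$, which settles the case $p=0$. Let $p\neq0$.
From $\phi(u_n,y_n)\to0$ and $u_n\to p$ we get $\langle p,Jy_n\rangle\to\|p\|^2$.
Therefore
\[
\|p+y_n\|\,\|y_n\|\ge\langle p+y_n,Jy_n\rangle\to2\|p\|^2 .
\]
Thus the norm of $p/\|p\|+y_n/\|y_n\|$ tends to $2$, and $y_n\to p$. \qed
\end{proof}

The next lemma takes the place of the nestedness of the sets $C_n$ in
(\ref{AH}). Its proof is the usual Kadec--Klee argument (compare
\cite{BC2001,MT2005}), applied to an intersection of half-spaces instead of a
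fixed point set.

\begin{lemma}\label{lem4}
Suppose that $E$ is locally uniformly convex and that $f(u_n)$ has a finite
limit. If
\[
\limsup_{n\to\infty}q_{u_j}(u_n)\le0
\]
for every $j$ in some infinite set $K$ of indices, then $\{u_n\}$ converges
strongly.
\end{lemma}
\begin{proof}
Let $\rho=\lim f(u_n)$ and $D=\bigcap_{j\in K}Q(u_j)$. The sequence is bounded by
(\ref{phi}). Each of its weak cluster points $w$ lies in $D$, and $f(w)\le\rho$ by
weak lower semicontinuity. By (\ref{three}), $f\ge f(u_j)$ on $D$ for all
$j\in K$, so $f\ge\rho$ on $D$. Hence $w=\Pi_Dx_0$ and $f(w)=\rho$. It follows that
$u_n\rightharpoonup w$ and
\[
\|u_n\|^2=f(u_n)+2\langle u_n,Jx_0\rangle-\|x_0\|^2\to\|w\|^2 .
\]
The Kadec--Klee property gives $u_n\to w$. \qed
\end{proof}

Let $\{T_i\}_{i\in I}$ be a finite or countable family of self-mappings of $C$.
Put $F=\bigcap_{i\in I}F(T_i)$ and $F_R=\{p\in F:f(p)\le R\}$. As usual, $T_i^0$ is
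the identity.

\begin{definition}\label{defA}
\begin{itemize}
\item[i)] A mapping $T:C\to C$ is \emph{fixed-point closed} \cite{BCW2014} if
$u_n\to p$ and $Tu_n\to p$ imply $Tp=p$.
\item[ii)] An integer $m\ge0$ is \emph{admissible} for $(i,x,R,\epsilon)$ if
\[
\phi(p,T_i^lx)\le\phi(p,x)+\epsilon\qquad\text{for all }p\in F_R,\ l\in\{m,m+1\}.
\]
\item[iii)] The family satisfies \emph{condition} (A) if an admissible integer
exists for all $i\in I$, $x\in C$, $R>0$ and $\epsilon>0$.
\end{itemize}
\end{definition}
Closed mappings, that is, mappings with closed graph, are fixed-point closed.
Condition (A) holds if every $T_i$ is asymptotically quasi $\phi$-nonexpansive
with its own sequence $\{k^i_m\}$. Indeed, (\ref{phi}) gives
\[
\phi(p,x)\le b:=(\|x\|+\|x_0\|+\sqrt R)^2\qquad(p\in F_R),
\]
so $m\ge1$ is admissible as soon as
\begin{equation}\label{explicit}
(\max\{k^i_m,k^i_{m+1}\}-1)\,b\le\epsilon .
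\end{equation}
This test uses no information about $F$. The same argument covers the total and
intermediate sense classes, in which
\[
\phi(p,T_i^mx)\le\phi(p,x)+\nu^i_m\zeta_i(\phi(p,x))+\mu^i_m
\]
with $\zeta_i$ increasing and with nonnegative $\nu^i_m,\mu^i_m$ tending to $0$ as
$m\to\infty$. No uniformity in $i$ is required.

\begin{lemma}\label{lem5}
Suppose that $E$ is locally uniformly convex, that the $T_i$ are fixed-point
closed, and that {\rm(A)} holds. Then $F$ is closed and convex.
\end{lemma}
\begin{proof}
Closedness is immediate from Definition \ref{defA}~i). Let $p,p'\in F$,
$t\in[0,1]$, $w=tp+(1-t)p'$ and $R>\max\{f(p),f(p')\}$. Fix $i$, and let $m_n$ be
admissible for $(i,w,R,1/n)$. For $l\in\{m_n,m_n+1\}$ the affine function
$\phi(\cdot,T_i^lw)-\phi(\cdot,w)$ is at most $1/n$ at $p$ and at $p'$, hence at $w$.
Thus $\phi(w,T_i^lw)\le1/n$. By Lemma \ref{lem3}, both $T_i^{m_n}w$ and
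$T_i(T_i^{m_n}w)$ tend to $w$, so $T_iw=w$. \qed
\end{proof}

\section{Main results}\label{main}
\subsection{\bf Parallel hybrid methods}
We fix the following parameters:
\begin{itemize}
\item[--] a number $R_0>0$ and positive numbers $\epsilon_n\to0$;
\item[--] nonempty finite sets $I_n\subset I$ such that each $i\in I$ lies in
infinitely many $I_n$ (for a finite family one may take $I_n=I$);
\item[--] an infinite set $K$ of nonnegative integers, as sparse as desired.
\end{itemize}

\noindent\textbf{Algorithm 1.} Start from $x_0$, $R_0$ and $K_0=\emptyset$. At step
$n\ge0$ compute
\begin{align*}
&y_n^i=T_i^{m}x_n,\quad z_n^i=T_iy_n^i\quad(i\in I_n),\quad
 \text{with $m=m_{n,i}$ admissible for }(i,x_n,R_n,\epsilon_n),\\
&\bar y_n=\text{a point of }\{y_n^i,z_n^i:i\in I_n\}\text{ farthest from }x_n,\\
&h_n(v)=\phi(v,\bar y_n)-\phi(v,x_n)-\epsilon_n,\\
&D_n=\{v\in C\cap Q(x_n):h_n(v)\le0\text{ and }q_{x_j}(v)\le0\text{ for all }j\in K_n\}.
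\end{align*}
If $D_n\ne\emptyset$ and $f(\Pi_{D_n}x_0)\le R_n$, set
\[
x_{n+1}=\Pi_{D_n}x_0,\qquad R_{n+1}=R_n,\qquad K_{n+1}=K_n\cup(K\cap\{n\}).
\]
Otherwise \emph{restart}: set $x_{n+1}=x_0$, $R_{n+1}=2R_n$ and $K_{n+1}=\emptyset$.

\medskip
The set $D_n$ is cut out of $C$ by at most $2+|K\cap[0,n)|$ half-spaces. The
constraint $h_n\le0$ is used once and then discarded.

\begin{theorem}\label{th1}
Suppose that $E$ is reflexive, smooth and locally uniformly convex. Let
$\{T_i\}_{i\in I}$ be a finite or countable family of fixed-point closed
self-mappings of $C$ satisfying {\rm(A)}, for instance a family of closed
asymptotically quasi $\phi$-nonexpansive mappings. Then Algorithm 1 behaves as
follows.
\begin{itemize}
\item[i)] If $F\ne\emptyset$, then $x_n\to x^\dagger:=\Pi_Fx_0$ strongly. The number
of restarts is at most the least integer $s\ge0$ with
$2^sR_0\ge\phi(x^\dagger,x_0)$.
\item[ii)] If $F=\emptyset$, then $R_n\to\infty$.
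\end{itemize}
\end{theorem}
\begin{proof}
The sets $D_n$ are closed and convex, so the algorithm is well defined. By Lemma
\ref{lem5}, so is $x^\dagger$ when $F\ne\emptyset$. We proceed in five steps.

\smallskip\noindent\textit{Step 1. For every $n$,}
\begin{equation}\label{inv}
F_{R_n}\subset Q(x_j)\quad(j\in K_n\cup\{n\}),\qquad F_{R_n}\subset D_n .
\end{equation}
Admissibility gives $h_n\le0$ on $F_{R_n}$, so the first part of (\ref{inv})
implies the second. The first part holds for $n=0$ and just after a restart,
since then $K_n=\emptyset$ and $Q(x_n)=E$. Suppose that (\ref{inv}) holds and that
step $n$ is not a restart. Lemma \ref{lem1} gives
$F_{R_{n+1}}=F_{R_n}\subset D_n\subset Q(x_{n+1})$. As
$K_{n+1}\subset K_n\cup\{n\}$, (\ref{inv}) holds for $n+1$.

\smallskip\noindent\textit{Step 2. If $F\neq\emptyset$, there are at most $s$
restarts.} If $R_n\ge f(x^\dagger)$, then $x^\dagger\in D_n$ by (\ref{inv}). Hence
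$f(\Pi_{D_n}x_0)\le f(x^\dagger)\le R_n$, and step $n$ is not a restart.

\smallskip
In Steps 3 and 4 we assume only that no restart occurs from some index $n_0$ on,
and we write $R=R_{n_0}$.

\smallskip\noindent\textit{Step 3. The sequence $\{x_n\}$ converges strongly to
some $p\in C$.} For $n\ge n_0$ we have $x_{n+1}\in Q(x_n)$, so by (\ref{three})
\[
f(x_n)+\phi(x_{n+1},x_n)\le f(x_{n+1})\le R .
\]
Therefore
\begin{equation}\label{incr}
\lim_{n\to\infty}f(x_n)\ \text{exists and is at most }R,\qquad
\phi(x_{n+1},x_n)\to0 .
\end{equation}
If $j\in K$ and $n>j\ge n_0$, then $j\in K_n$, so $q_{x_j}(x_{n+1})\le0$. Lemma
\ref{lem4} now gives the claim.

\smallskip\noindent\textit{Step 4. The limit $p$ belongs to $F_R$.} Since
$h_n(x_{n+1})\le0$ for $n\ge n_0$,
\[
\phi(x_{n+1},\bar y_n)\le\phi(x_{n+1},x_n)+\epsilon_n\to0 ,
\]
and $\bar y_n\to p$ by Lemma \ref{lem3}. Fix $i\in I$, and let $n\to\infty$ through
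the indices with $i\in I_n$. By the choice of $\bar y_n$,
\[
\max\{\|y_n^i-x_n\|,\|z_n^i-x_n\|\}\le\|\bar y_n-x_n\|\to0 .
\]
Thus $y_n^i\to p$ and $T_iy_n^i\to p$, whence $T_ip=p$. Also $f(p)\le R$ by
(\ref{incr}). In particular, finitely many restarts force $F\ne\emptyset$, which
proves ii).

\smallskip\noindent\textit{Step 5. If $F\ne\emptyset$, then $p=x^\dagger$.} By Step 2,
Steps 3 and 4 apply. Since $f(x^\dagger)\le f(p)\le R$, we have $x^\dagger\in F_R$.
By (\ref{inv}) and (\ref{three}), $f(x_n)\le f(x^\dagger)$ for $n\ge n_0$. Hence
$f(p)\le f(x^\dagger)$, and $p=x^\dagger$ by uniqueness of the minimizer. \qed
\end{proof}

\begin{remark}
Theorem \ref{th1} reaches the limit obtained in \cite[Theorem 1]{AH2015} without
uniform Lipschitz continuity, boundedness of $F$, finiteness of the family,
uniform smoothness or uniform convexity. Compared with \cite{H2013}, it needs
neither asymptotic regularity nor the Kadec--Klee property of $E^*$. The
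regularity assumptions are replaced by one extra evaluation, $z_n^i=T_iy_n^i$.

Relaxing boundedness is not new in itself; for asymptotically strict
pseudocontractions in Hilbert spaces see \cite{GLX2010}. Doubling an unknown
radius is a standard device. A general theory of outer approximations with
discarded or aggregated constraints is given in \cite{C2000}, and part ii) is
modelled on the trichotomy theorem of \cite{BCW2014}.
\end{remark}

\begin{remark}
Relaxation as in (\ref{AH}) is unnecessary. It is allowed if $J$ is norm
continuous, for example if $E$ is uniformly smooth. Let $0\le\alpha_n\le a<1$, and
before choosing $\bar y_n$ replace each $u\in\{y_n^i,z_n^i\}$ by
$\tilde u=J^{-1}(\alpha_nJx_n+(1-\alpha_n)Ju)$. Step 1 remains valid because
$\phi(v,\tilde u)\le\alpha_n\phi(v,x_n)+(1-\alpha_n)\phi(v,u)$. In Step 4,
$\tilde u\to p$ and $x_n\to p$ give $Ju\to Jp$. Hence $\phi(p,u)\to0$, and $u\to p$
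by Lemma \ref{lem3}.
\end{remark}

In uniformly convex spaces the stored constraints need not all enter the
projection. It is enough to evaluate them at $x_n$ and to apply the classical
most violated constraint rule.

\medskip\noindent\textbf{Algorithm 2.} Proceed as in Algorithm 1, but define $D_n$ by
\begin{align*}
&g_n=\text{a member of }\{h_n\}\cup\{q_{x_j}:j\in K_n\}
 \text{ with the largest value at }x_n,\\
&D_n=\{v\in C\cap Q(x_n):g_n(v)\le0\}.
\end{align*}

\begin{theorem}\label{th2}
Suppose that $E$ is smooth and uniformly convex, and let $\{T_i\}_{i\in I}$ be as
in Theorem \ref{th1}. Then both conclusions of Theorem \ref{th1} hold for
Algorithm 2.
\end{theorem}
\begin{proof}
Steps 1 and 2 above are unchanged. Assume that no restart occurs from $n_0$ on.
Then (\ref{incr}) holds as before, so $\{x_n\}$ is bounded, and
$\|x_{n+1}-x_n\|\to0$ by Lemma \ref{lem2}.

The functions $g_n$, $n\ge n_0$, have a common Lipschitz constant $L$. Indeed, the
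constant of $q_{x_j}$ is at most $2(\|x_j\|+\|x_0\|)$. If $g_n=h_n$, then
$\phi(x_{n+1},\bar y_n)\le\phi(x_{n+1},x_n)+\epsilon_n$. By (\ref{phi}) these
$\bar y_n$ form a bounded set, and the constant of $h_n$ is at most
$2(\|x_n\|+\|\bar y_n\|)$.

Since $g_n(x_{n+1})\le0$, we obtain $g_n(x_n)\le L\|x_{n+1}-x_n\|\to0$. The choice
of $g_n$ now yields
\[
\limsup_{n\to\infty}q_{x_j}(x_n)\le0\quad(j\in K,\ j\ge n_0),\qquad
\phi(x_n,\bar y_n)=h_n(x_n)+\epsilon_n\to0 .
\]
By Lemma \ref{lem4}, $x_n\to p\in C$, and by Lemma \ref{lem3}, $\bar y_n\to p$. The
rest of Step 4 and Step 5 apply without change. \qed
\end{proof}

\begin{remark}
If $C=E$ is a Hilbert space, every projection in Algorithm 2 is onto the
intersection of two half-spaces and has a closed form \cite{BC2001,H1968}. Each
stored constraint costs one inner product per step.
\end{remark}

\subsection{\bf Sequential hybrid methods}
Let $\{j_n\}$ be a sequence in $I$ that takes every value infinitely often. No
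bound on the gaps between repetitions is imposed. The choice $I_n=\{j_n\}$ turns
Algorithms 1 and 2 into sequential methods, to which Theorems \ref{th1} and
\ref{th2} apply. For quasi $\phi$-nonexpansive mappings the powers, tolerances
and restarts disappear.

\begin{corollary}\label{cor}
Suppose that $E$ is reflexive, smooth and locally uniformly convex, that the
$T_i$ are fixed-point closed and quasi $\phi$-nonexpansive, and that
$F\neq\emptyset$. For any infinite set $K$ of nonnegative integers, the sequence
\begin{align*}
&C_n=\{v\in C:\phi(v,T_{j_n}x_n)\le\phi(v,x_n)\},\\
&D_n=C_n\cap Q(x_n)\cap\bigcap_{j\in K,\ j<n}Q(x_j),\\
&x_{n+1}=\Pi_{D_n}x_0
\end{align*}
converges strongly to $\Pi_Fx_0$.
\end{corollary}
\begin{proof}
Positivity of $\epsilon_n$ was used only to guarantee an admissible exponent.
Here $m=0$ is admissible with $\epsilon_n=0$, and then $\bar y_n=T_{j_n}x_n$. Apply
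Theorem \ref{th1} with any $R_0>f(\Pi_Fx_0)$, so that no restart occurs. \qed
\end{proof}

\begin{remark}
Algorithm 2 simplifies in the same way. For one mapping, Corollary \ref{cor} is
the method (\ref{CQ}) with $\alpha_n=0$ and with an arbitrarily sparse subsequence
of the sets $Q_n$ retained. In \cite{BCW2014,SWS2008} a new constraint is retained
at every step. The same is true of the sequential theorems of \cite{AH2015},
which also assume Lipschitz continuity and cyclic order.
\end{remark}

\subsection{\bf Sharpness of the results}
We first show that the set $K$ cannot be finite, and that no other way of
managing a bounded number of half-spaces helps. Let $C=E=\ell^2$ and $x_0=0$. Then
$Q(z)=\{v:\langle v-z,z\rangle\ge0\}$, and $z$ is the point of $Q(z)$ of least norm.
Fix numbers $0\le\alpha_n\le a<1$.

\begin{definition}\label{defM}
A \emph{hybrid method with memory $M$} maintains a point $x_n$ and a set
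$\mathcal L_n$ of at most $M$ closed half-spaces, whose intersection is denoted
by $P_n$. Initially $\mathcal L_0=\emptyset$ and $P_0=E$. At step $n$ it receives
a point $y_n$ and forms
\[
H_n=\{v:\|v-y_n\|\le\|v-x_n\|\}.
\]
Provided that $H_0\cap\dots\cap H_n\neq\emptyset$, it then chooses $x_{n+1}$ and
$\mathcal L_{n+1}$ as arbitrary functions of $y_0,\dots,y_n$, subject to:
\begin{itemize}
\item[](M1) every member of $\mathcal L_{n+1}$ contains $P_n\cap H_n$;
\item[](M2) if $x_n\in P_n$, then $x_{n+1}$ is the projection of $0$ onto some
closed convex set $D$ with $P_n\cap H_n\subset D\subset H_n$.
\end{itemize}
The method is applied to a mapping $T$ by taking
$y_n=\alpha_nx_n+(1-\alpha_n)Tx_n$.
\end{definition}
Condition (M1) permits any adaptive deletion, weakening or aggregation of
constraints. The method (\ref{CQ}) has memory $1$, since it stores only $Q(x_n)$.
For one mapping and finite $K$, the method of Corollary \ref{cor} and its two
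half-space version have memory $|K|+1$.

\begin{theorem}\label{th3}
For every hybrid method with finite memory $M$ there are a Lipschitz mapping
$T:\ell^2\to\ell^2$ and a point $p$ such that
\[
F(T)=\{p\},\qquad\|Tx-p\|<\|x-p\|\quad(x\ne p),
\]
while the iterates of the method applied to $T$ have no strongly convergent
subsequence, and no subsequence converging weakly to $p$.
\end{theorem}
\begin{proof}
We build the iterates in Steps 1--4 and the mapping in Step 5.

\smallskip\noindent\textit{Step 1. Paths.} Fix a unit vector $e$. We consider
sequences with $x_0=0$, $x_1=e$ and $\Delta_j:=\|x_{j+1}\|-\|x_j\|>0$. Then
$x_j\notin Q(x_{j+1})$. Let $y_j$ be the mirror image of $x_j$ in the boundary of
$Q(x_{j+1})$, so that
\[
\{v:\|v-y_j\|\le\|v-x_j\|\}=Q(x_{j+1}).
\]
\emph{Paths} are defined recursively. The pair $(0,e)$ is a path. Given a path
$(x_0,\dots,x_n)$, let $\mathcal L_n$ and $P_n$ be what the method produces from
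$y_0,\dots,y_{n-1}$. Then $(x_0,\dots,x_{n+1})$ is a path if
\[
x_{n+1}\in P_n\cap Q(x_n)\cap B(e,1/4),\qquad 0<\Delta_n\le\Delta_{n-1}.
\]
All the half-spaces $Q(x_{j+1})$ contain $3e$, so the method is always defined.

Along a path, the $j$-th iterate of the method is $x_j$, and $x_j\in P_j$. Indeed,
this is true for $j=0$. If it is true for $j$, then $H_j=Q(x_{j+1})$, and the
least norm point $x_{j+1}$ of $H_j$ lies in $P_j$. By (M2) it is the next iterate,
and by (M1) it lies in $P_{j+1}$. Condition (M1) also gives
\begin{equation}\label{P}
P_m\supset P_n\cap Q(x_{n+1})\cap\dots\cap Q(x_m)\qquad(m\ge n).
\end{equation}
Call a path $(x_0,\dots,x_n)$ \emph{free} if $P_n\supset B(x_n,\beta)\cap Q(x_n)$
for some $\beta>0$. The path $(0,e)$ is free. An \emph{extension in} a set $U$ is
an extension, possibly trivial, to a path whose new points all lie in $U$.

\smallskip\noindent\textit{Step 2. If a path ends at $x_n$, and
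$w\in B(e,1/4)\cap\operatorname{int}P_n$ satisfies $\langle w-x_n,x_n\rangle>0$,
then the path has a free extension in the segment $[x_n,w]$ ending at $w$.}

Put $d=w-x_n$. For $z=x_n+sd$ and $z'=x_n+s'd$ with $0\le s<s'\le1$,
\[
\langle z'-z,z\rangle=(s'-s)(\langle d,x_n\rangle+s\|d\|^2)>0 .
\]
So $z'\in\operatorname{int}Q(z)$ and $\|z'\|>\|z\|$. Choose successive points
$x_{n+1},\dots,x_m=w$ on the segment whose norms increase by equal amounts not
exceeding $\Delta_{n-1}$. The segment lies in $P_n$, so (\ref{P}) shows inductively
that we obtain a path. This path is free by (\ref{P}), because
$P_n\cap Q(x_{n+1})\cap\dots\cap Q(x_{m-1})$ is a neighbourhood of $w$.

\smallskip\noindent\textit{Step 3. There are a free path $\pi$, an open ball
$U\subset B(e,1/4)$ centred at its endpoint, and $\sigma>0$ with the following
property. Suppose that a free extension $\pi'$ of $\pi$ in $U$ ends at $y$, and
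that}
\begin{equation}\label{move}
w\in U,\qquad\langle w-y,y\rangle>0,\qquad\|w-y\|<\sigma/2 .
\end{equation}
\textit{Then $\pi'$ has a free extension in $U$ ending at $w$ whose new points are
within distance $\|w-y\|$ of $y$.}

Consider all triples $(\pi,U,\sigma)$ consisting of a free path, an open ball in
$B(e,1/4)$ centred at its endpoint, and a positive number. Say that such a triple
\emph{has order $\kappa$} if, for every extension $(x_0,\dots,x_m)$ of $\pi$ in $U$,
at least $\kappa$ members of $\mathcal L_m$ contain $B(x_m,\sigma)$. Every triple
has order $0$, and none has order greater than $M$. Let $\kappa$ be the largest
order that occurs, and fix a triple $(\pi,U,\sigma)$ of that order.

Let $\pi'$, $y$, $w$ be as in the claim, and let $\beta$ be a radius witnessing
that $\pi'$ is free. Choose $t\in(0,1)$ with $c:=y+t(w-y)\in B(y,\beta)$. Since
$\langle c-y,y\rangle>0$ and $\langle w-y,y\rangle>0$, there is
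$\rho\in(0,\|w-y\|)$ such that $B(y,\rho)\subset U$, $B(c,2\rho)\subset B(y,\beta)$
and
\begin{equation}\label{rho}
\langle v-z,z\rangle>0\qquad\text{for } z\in B(y,\rho),\ v\in B(c,2\rho)\cup\{w\}.
\end{equation}
The triple $(\pi',B(y,\rho),\rho)$ does not have order $\kappa+1$. So $\pi'$ has an
extension $(x_0,\dots,x_m)$ in $B(y,\rho)$ for which at most $\kappa$ members of
$\mathcal L_m$ contain $B(x_m,\rho)$. This is also an extension of $\pi$ in $U$,
so at least $\kappa$ members contain the larger ball $B(x_m,\sigma)$. Consequently
every member of $\mathcal L_m$ either contains $B(x_m,\sigma)$ or fails to contain
$B(x_m,\rho)$. Moreover, $B(c,2\rho)\subset P_m$ by the freeness of $\pi'$,
(\ref{P}) and (\ref{rho}).

Write a member of $\mathcal L_m$ as $\{\ell\ge0\}$, where $\ell$ is affine with
gradient of norm one. We have shown that $\ell(c)\ge2\rho$, and that either
$\ell(x_m)\ge\sigma$ or $\ell(x_m)<\rho$. In the first case $\ell(w)>0$, because
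$\|w-x_m\|<\sigma$. In the second case $\ell(y)<2\rho\le\ell(c)$. Then $\ell$
increases along the segment from $y$ through $c$ to $w$, and again $\ell(w)>0$.

Thus $w\in\operatorname{int}P_m$, and $\langle w-x_m,x_m\rangle>0$ by (\ref{rho}).
Step 2 gives a free extension ending at $w$. All points added to $\pi'$ lie in
$B(y,\rho)\cup[x_m,w]$, which proves the claim.

\smallskip\noindent\textit{Step 4. There is an infinite path with no convergent
subsequence.}

Let $b$ be the endpoint of $\pi$, put $\hat b=b/\|b\|$, and take orthonormal
vectors $e_1,e_2,\dots$ orthogonal to $b$. For $\eta\in(0,1)$ let $u(t)$, $t\ge0$,
be the polygonal line through $0,\eta e_1,\eta e_2,\dots$, parametrized by arc
length. Then $u(t)\rightharpoonup0$ as $t\to\infty$, and
$\eta/\sqrt2\le\|u(t)\|\le\eta$ for $t\ge\eta$. The curve
\[
\gamma(t)=\frac{\hat b+u(t)}{\|\hat b+u(t)\|}
\]
is $1$-Lipschitz, being the metric projection of $\hat b+u(t)$ onto the closed unit
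ball. Put $t_0=0$, $\lambda_0=\|b\|\ge1$ and, for $l\ge0$,
\[
\delta_l=\frac{\eta}{l+1},\quad t_{l+1}=t_l+\delta_l,\quad
\lambda_{l+1}=(1+\delta_l^2)\lambda_l,\quad w_l=\lambda_l\gamma(t_l).
\]
Then $w_0=b$, $t_l\to\infty$ and $\lambda_l\le\lambda_0\exp(2\eta^2)$. Furthermore,
\begin{align*}
&\langle w_{l+1},w_l\rangle\ge\lambda_l^2(1+\delta_l^2)(1-\delta_l^2/2)>\|w_l\|^2,\\
&\|w_{l+1}-w_l\|\le2\lambda_l\delta_l,\qquad
\|w_l-b\|\le\lambda_l-\lambda_0+\lambda_0\eta .
\end{align*}
If $\eta$ is small enough, every pair $(y,w)=(w_l,w_{l+1})$ therefore satisfies
(\ref{move}). The sequence $\{w_l\}$ has no convergent subsequence, because
$\langle w_l,\hat b\rangle\ge1/\sqrt2$ and the sequence
$w_l/\langle w_l,\hat b\rangle-\hat b=u(t_l)$ has none.

Apply Step 3 successively with the targets $w_1,w_2,\dots$. The passage from
$w_l$ to $w_{l+1}$ adds a nonempty finite set of points, all within distance
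$\|w_{l+1}-w_l\|$ of $w_l$, and this distance tends to $0$. The resulting infinite
path $\{x_n\}$ has no convergent subsequence. In particular, $X=\{x_n:n\ge0\}$ is
closed.

\smallskip\noindent\textit{Step 5. Construction of $T$.} Put
$\nu_n=x_{n+1}/\|x_{n+1}\|$. Then $\langle\nu_n,e\rangle\ge1/2$ and
$y_n-x_n=2d_n\nu_n$, where, since $x_{n+1}\in Q(x_n)$,
\[
0<d_n=\frac{\|x_{n+1}\|^2-\langle x_n,x_{n+1}\rangle}{\|x_{n+1}\|}
\le\frac{\|x_{n+1}\|^2-\|x_n\|^2}{\|x_{n+1}\|}\le2\Delta_n .
\]
With $A=4/(1-a)$, the vectors $s_n=(y_n-x_n)/(1-\alpha_n)$ satisfy
$0<\|s_n\|\le A\Delta_n\le A$. The balls $B(x_n,\Delta_n/2)$ are pairwise disjoint,
because $\|x_m-x_n\|\ge\Delta_n\ge\Delta_m$ for $m>n$. Define $p=(A+5)e$ and
\begin{align*}
&S(x)=\sum_{n\ge0}\Bigl(1-\frac{2\|x-x_n\|}{\Delta_n}\Bigr)_+s_n,\qquad
\psi(x)=(1-\operatorname{dist}(x,X))_+,\\
&Tx=p+\psi(x)\,(x+S(x)-p).
\end{align*}
Each term of $S$ is $2A$-Lipschitz, and at most one term is nonzero at any point.
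So $S$ is $4A$-Lipschitz. As $\psi$ is Lipschitz with bounded support, $T$ is
Lipschitz. Also $\psi(p)=0$, so $Tp=p$.

If $S(x)\ne0$, then $\|x\|<2$ and $S(x)=\tau\nu_n$ for some $n$ and some
$\tau\in(0,A]$. In that case
\[
\|x+S(x)-p\|^2-\|x-p\|^2=\tau\bigl(\tau+2\langle x-p,\nu_n\rangle\bigr)
\le\tau\bigl(A+4-(A+5)\bigr)<0 .
\]
Thus $\|x+S(x)-p\|\le\|x-p\|$ for all $x$, with strict inequality on $X$. Off the
closed set $X$ we have $\psi<1$. Hence $\|Tx-p\|<\|x-p\|$ for every $x\ne p$, and
$F(T)=\{p\}$.

Finally, $Tx_n=x_n+s_n$, that is, $\alpha_nx_n+(1-\alpha_n)Tx_n=y_n$. By Step 1 the
method applied to $T$ generates $\{x_n\}$. Since $\|x_n\|\le5/4<\|p\|$, the point
$p$ is not a weak cluster point of this sequence. \qed
\end{proof}

\begin{remark}
It is stated in \cite{SWS2008} that (\ref{CQ}) cannot be used for general closed
quasi $\phi$-nonexpansive mappings, but we have not seen a divergent example in
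the literature. Theorem \ref{th3} provides one. Together with Corollary
\ref{cor}, it also identifies the memory threshold. Take $\alpha_n=0$, and allow
$M_n$ stored half-spaces at step $n$ in Definition \ref{defM}, where $M_n\ge1$ is
nondecreasing. Then a method converging to a fixed point of every closed
quasi-nonexpansive mapping of $\ell^2$ exists if and only if $M_n\to\infty$.
Nothing is asserted about algorithms outside Definition \ref{defM}.
\end{remark}

Next we show that local uniform convexity cannot be omitted from Theorem
\ref{th1}, even for a mapping that satisfies all the assumptions made on the
mappings in \cite[Theorem 1]{AH2015}.

\begin{theorem}\label{th4}
Suppose that $E$ is reflexive, smooth and strictly convex, but not locally
uniformly convex. Then there are a uniformly Lipschitz, asymptotically quasi
$\phi$-nonexpansive mapping $T:E\to E$ with $F(T)=\{0\}$ and a unit vector $x_0$
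such that Algorithm 1 gives $x_n=x_0$ for all $n$. This happens for every
$R_0\ge1$ and every choice of the other parameters and of the admissible
exponents.
\end{theorem}
\begin{proof}
There are unit vectors $v_0$ and $w_m$, $m\ge1$, with $\|v_0+w_m\|\to2$ and
$\inf_m\|w_m-v_0\|>0$. Unit functionals $g_m$ norming $v_0+w_m$ satisfy
$\langle v_0,g_m\rangle\to1$ and $\langle w_m,g_m\rangle\to1$. By Lemma
\ref{lemBPB} and smoothness, there are unit vectors $v_m$ with $\|v_m-w_m\|\to0$
and $\langle v_0,Jv_m\rangle\to1$. A strong cluster point $v$ of $\{v_m\}$ would
satisfy $\|v_0+v\|=2$ and $v\ne v_0$, contrary to strict convexity. Passing to a
subsequence and keeping $v_0$, we may therefore assume that, for some $r>0$,
\[
\|v_l-v_m\|\ge2r\quad(l>m\ge0),\qquad\langle v_0,Jv_m\rangle\ge1/2\quad(m\ge0).
\]
Put $c_m=1/\langle v_0,Jv_m\rangle\in[1,2]$ and $u_m=c_mv_m$. Then $c_0=1$,
$c_m\to1$ and
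\begin{equation}\label{stuck}
\phi(u_0,u_m)=c_m^2-1=\phi(0,u_m)-\phi(0,u_0).
\end{equation}
Define
\[
b_m(x)=\frac1{c_m}\Bigl(\|x\|-\frac1r\bigl\|x-\|x\|v_m\bigr\|\Bigr)_+,\qquad
Tx=\sum_{m\ge0}b_m(x)u_{m+1}.
\]
The functions $b_m$ are $(1+2/r)$-Lipschitz, $0\le b_m(x)\le\|x\|$, and at most one
of them is nonzero at any point. For $s\ge0$ we have $b_m(su_m)=s$, so
$T(su_m)=su_{m+1}$. It follows that $F(T)=\{0\}$ and
\[
T^lx=\sum_{m\ge0}b_m(x)u_{m+l}\qquad(l\ge1).
\]
Hence all the $T^l$ are $4(1+2/r)$-Lipschitz, and $\phi(0,T^lx)\le k_l\phi(0,x)$
with $k_l=\sup_{m\ge l}c_m^2\to1$.

Take $x_0=u_0$, and suppose that $x_j=x_0$ for all $j\le n$. Then $Q(x_j)=E$ for
these $j$, and $\bar y_n=u_l$ for some $l$. Since $f(0)=1\le R_n$, admissibility
gives $h_n(0)\le0$. By (\ref{stuck}), $h_n(x_0)=h_n(0)$. Thus $x_0\in D_n$ and
$x_{n+1}=x_0$. \qed
\end{proof}

Our last example explains why Algorithms 1 and 2 use two consecutive powers.

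\begin{example}
Let $C=E$ be the Euclidean plane, identified with $\mathbb C$. For $n\ge1$ put
$\theta_n=\frac\pi4(1-\frac1n)$ and $r_n=\cos\theta_n$, so that $r_n$ decreases
from $1$ to $1/\sqrt2$. The numbers
\[
\tau(r_n)=\frac{2(\theta_{n+1}-\theta_n)+2\pi\lfloor n/2\rfloor}{n}
\]
lie in $(0,2\pi)$ and tend to $\pi$. Extend $\tau$ to a continuous function
$[0,\infty)\to(0,2\pi)$ that is affine on each $[r_{n+1},r_n]$ and constant on
$[0,1/\sqrt2]$ and on $[1,\infty)$. Set
\[
Tz=\mathrm e^{\mathrm i\tau(|z|)}z .
\]
Then $T$ is continuous, $|Tz|=|z|$ and $F(T)=\{0\}$. Apart from uniform Lipschitz
continuity, every hypothesis of \cite[Theorem 1]{AH2015} holds, with
$k_n\equiv1$.

Run (\ref{AH}) with $\alpha_n=0$ and $x_0=1$. We claim that
$x_n=r_n\mathrm e^{\mathrm i\theta_n}$ for $n\ge1$. Since $T^0$ is the identity,
$C_1=C$ and $x_1=1$. If the claim holds up to $n$, then
$T^nx_n=r_n\mathrm e^{\mathrm i(2\theta_{n+1}-\theta_n)}$. The constraint added at
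step $n$ is therefore the half-plane
\[
\{\rho\,\mathrm e^{\mathrm i\theta}:\rho\ge0,\ \theta_{n+1}\le\theta\le\theta_{n+1}+\pi\}.
\]
Its nearest point to $1$ is $r_{n+1}\mathrm e^{\mathrm i\theta_{n+1}}$. This point
lies in all the earlier half-planes, so it equals $x_{n+1}$.

Thus (\ref{AH}) converges to $z=(1+\mathrm i)/2$, and $Tz=-z\ne z$. By Theorems
\ref{th1} and \ref{th2}, Algorithms 1 and 2 converge to the fixed point $0$ for
every choice of the exponents.
\end{example}

\end{document}
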